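\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\act}{\mathbf{1}_{\rm act}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\rb}{\bar r}
\newcommand{\smin}{s_{\min}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}

\title{Logarithmic versus Square-Root Headroom in Stochastic Bin-Packing with Time-Varying Item Sizes and Large Servers}
\author{Claude}
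\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the resource requirements of jobs fluctuate, a server has to be run below its capacity. The classical rule of statistical multiplexing leaves a headroom of order $\sqrt{C\log(1/\eps)}$ on a server of capacity $C$, where $\eps$ is the tolerated overload. We ask how much headroom is needed in the stochastic bin-packing problem of Hong, Xie and Wang, where Poisson arrivals are dispatched at once, never migrate, and eventually depart. Our jobs are independent and have finite mean lifetimes. Their requirements are bounded above and away from zero, change by jumps at a bounded rate, and can jump upward in a bottleneck resource. They need not be Markovian. We take $C$ large, $\eps$ small but at least $e^{-cC}$, and an arrival rate of order at least $C^2$.

The answer is governed by the Laplace transform $F$ of the matrix of mean bottleneck requirements as a function of job age. If this matrix has full row rank at age zero, and $F$ has full row rank on the closed right half-plane, then the optimal headroom is $\Theta(\log(1/\eps))$, \emph{uniformly in $C$}. If $F$ loses rank in the open right half-plane and a nondegeneracy condition holds, it is $\Theta(\sqrt C+\log(1/\eps))$. For Markovian jobs with linearly independent bottleneck resources, the $\sqrt C$ term is necessary if and only if such a loss of rank occurs, and it never occurs when jobs can start in every phase. In the logarithmic case with one job type and one resource, we also find the leading constant when $\log C\ll\log(1/\eps)\ll C$. Our policies meet the overload budget without slack and solve no linear program.
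\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background and Motivation}
Placing virtual machines on servers is a stochastic bin-packing problem in which items arrive and depart \cite{Sto13,SZ21}. In practice the items also change size while in service, and operators overcommit their servers to take advantage of this \cite{Bas21}. Hong, Xie and Wang \cite{HXW} brought time-varying sizes into the theory. In their model a job moves among finitely many phases as a Markov chain. The goal is to minimize the number of active servers under a budget $\eps$ on resource contention. They reduce the problem to a single-server linear program and convert its solution into a policy that is within $O(\sqrt r)$ servers of optimal as the arrival scale $r$ grows, with the budget met asymptotically.

That reduction does not say what the optimum \emph{is}. The linear program has a variable for every server configuration, and \cite{HXW} takes the view that a single server is not too large. For a server that hosts many jobs, the basic question remains: how much of its capacity must be left idle because sizes vary? We call this amount the \emph{headroom}.

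The standard answer comes from static packing. A sum of $\Theta(C)$ independent sizes fluctuates on the scale $\sqrt C$, so an overflow probability $\eps$ calls for a margin of order $\sqrt{C\log(1/\eps)}$. This calculation underlies effective bandwidths \cite{Kel96,KRT00} and chance-constrained overcommitment. Cohen, Keller, Mirrokni and Zadimoghaddam \cite[Section 2.1]{CKMZ} leave open how departures would affect the latter.

There is reason to expect a large effect. Grossglauser and Tse \cite{GT03} showed, for admission control on one link, that admissions and departures can compensate for fluctuations slower than a critical time scale. Chen et al.\ \cite{Chen26} balance growing jobs with geometric lifetimes, and gain a square-root factor over count-based routing by selecting jobs from a waiting pool. In both settings the controller may refuse or delay jobs. To our knowledge, the optimal headroom under immediate dispatch has not been determined, nor has it been understood which job dynamics make a square-root margin unavoidable.

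\subsection{Problem Formulation: A Simplified Version}\label{sec:simple}
Suppose there is one resource and one type of job. Jobs arrive as a Poisson process of rate $r$. A job of age $a$ has a random size $S(a)\le1$, which is zero after it departs. Each job is placed on arrival, permanently, on one of infinitely many servers of capacity $C$. A server with load $L$ incurs contention at rate $(L-C)^+$, and the average contention per active server must be at most $\eps$.

Let $f(a)=\E S(a)$ be the \emph{mean profile} and let $\rho=\int_0^\infty f$. The mean total load is $\rho r$. If the best policy uses $N^*$ active servers on average, the optimal headroom is
\[
H^*=C-\rho r/N^*.
\]
As an example, let a job pass through four exponential stages of mean one, with sizes $1/m$, $1/m$, $1/m$ and $1$, where $m>1$.

\subsection{Main Result}
Our results hold for large $C$, for small $\eps\ge e^{-cC}$ and for $r\ge C^2$, under the job model of Section~\ref{sec:model} and provided that sizes can jump upward. In the simplified setting, let $F$ be the Laplace transform of $f$.
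\begin{itemize}
\item If $F$ has no zero with $\re s\ge0$, then $H^*=\Theta(\log(1/\eps))$. The headroom does not grow with the size of the server.
\item If $F$ has a zero with $\re s>0$, then $H^*=\Theta(\sqrt C+\log(1/\eps))$, under a nondegeneracy condition that is automatic for Markovian jobs.
\end{itemize}
The four-stage job falls in the first case for $m<21$ and in the second for $m>21$. In both cases, reliability costs only an additive $O(\log(1/\eps))$, where the classical rule multiplies $\sqrt C$ by $\sqrt{\log(1/\eps)}$.

Theorem~\ref{thm:main} covers any finite number of job types and resources. For the Markovian jobs of \cite{HXW}, with linearly independent bottleneck resources, it gives an exact criterion for the $\sqrt C$ term. If in addition every phase has a positive arrival rate, the headroom is always logarithmic. Theorem~\ref{thm:constant} identifies the constant in front of $\log(1/\eps)$ in the logarithmic case with one type and one resource, when $\log C\ll\log(1/\eps)\ll C$.

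These results complement the $O(\sqrt r)$ gap of \cite{HXW}, which concerns a fixed $C$. We do not improve that gap.

\subsection{Approach Overview}
\paragraph{Steering with arrivals.}
A large server receives jobs at rate $\Theta(C)$. Tilting its share of the arrivals by a small percentage gives its load a drift of order $C$. The noise also has variance of order $C$ per unit time, so such a drift can confine the load to a window of constant width. The difficulty is that an extra job keeps affecting the load as it ages, and a correction made now can cause a larger error later. We pass the corrections through a linear filter that cancels these after-effects. A stable filter exists when $F$ has no zero in the closed right half-plane.

\paragraph{The obstruction.}
If $F(z)=0$ with $\re z>0$, consider the weighted future load $\int_0^\infty e^{-zu}L(t+u)\,du$. Every job admitted after time $t$ contributes zero to it in expectation. The jobs already present make it fluctuate on the scale $\sqrt C$, and no policy can undo that.

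\paragraph{Relation to control theory and balanced allocations.}
That right-half-plane zeros limit regulation is classical in linear control \cite{Ast70,KS72}, and inverting the mean response is the idea of internal model control \cite{GM82}. Load imbalance that is independent of the number of jobs is known for balls of fixed weight \cite{BCSV06,PTW15}, and our hyperbolic-cosine potential is adapted from \cite{PTW15}. The division into normal and backup servers comes from \cite{HXW}. Our contribution is to make these ideas work for discrete jobs with evolving sizes and a fixed arrival stream, and to prove matching bounds against all policies.

\subsection{Paper Organization}
Section~\ref{sec:model} gives the model. Section~\ref{sec:result} states the main results and derives them from intermediate theorems. Section~\ref{sec:policy} describes the policy and Section~\ref{sec:proof} analyzes it. Section~\ref{sec:conclusion} concludes. The lower bounds and the remaining lemmas are proved in the appendices.

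\section{Problem Formulation}\label{sec:model}

\paragraph{Job Model.}
There are $d$ resources and a finite set $\cI$ of types. Type $i$ jobs arrive as a Poisson process of rate $\lambda_ir$, where $\lambda_i>0$. A job has a lifetime $T>0$ and a right-continuous, piecewise constant requirement process $S$, with
\[
S(a)\in[\smin,1]^d\ \text{ for }0\le a<T,\qquad S(a)=0\ \text{ for }a\ge T,
\]
where $\smin>0$. The job's observable history is a complete right-continuous filtration $(\cG_a)$ to which $S$ is adapted. We write $\E_i$ for expectation under type $i$ and make two assumptions.
\begin{itemize}
\item $\E_iT<\infty$ for every $i$.
\item The jumps of $S$ at positive ages, including the departure, have a $(\cG_a)$-intensity kernel $\nu_a(dJ)$ whose total mass is at most a constant $\beta$ and is zero after the departure.
\end{itemize}
The arrival processes are independent. Given their types, jobs are independent of each other and of the arrival times.

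The model is \emph{Markovian} if, as in \cite{HXW}, a job moves through a finite set of observable phases as a Markov chain with sub-generator $Q$, its requirement is a function of its phase, and its type is its initial phase. We discard unreachable phases. The general model also allows hidden phases, semi-Markov dynamics with bounded hazard rates, and heavy-tailed lifetimes.

\paragraph{Server Model and Policies.}
There are infinitely many servers, initially empty, each with capacity $C$ in every resource. A policy places each job on arrival, and the job never moves. The policy may use the job's type, everything observed so far, and randomization. Let $\cF_t$ be the information available at time $t$, and let $t_j$ be the arrival time of job $j$. The load $L^\ell(t)\in\R^d$ of server $\ell$ is the sum of the requirements of its jobs. A server is \emph{active} if it holds a job.

\paragraph{Performance Goal.}
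A server incurs contention cost at rate $\sum_k(L^\ell_k-C)^+$. For a policy $\sigma$, let $A_t$ and $O_t$ be the expected integrals over $[0,t]$ of the number of active servers and of the total cost rate. Put $N(\sigma)=\limsup_tA_t/t$, and call $\sigma$ \emph{feasible} if $\limsup_tO_t/A_t\le\eps$. Let $N^*$ be the infimum of $N(\sigma)$ over feasible policies. This is the problem of \cite{HXW} with the overflow cost suggested there. Their limit on the number of jobs per server is discussed in Section~\ref{sec:practical}.

\paragraph{Mean Profile and Headroom.}
The mean profile is the $d\times|\cI|$ matrix function
\[
f_{ki}(a)=\lambda_i\E_iS_k(a).
\]
Let $\rho_k=\sum_i\int_0^\infty f_{ki}$ and $\rho=\max_k\rho_k$. The \emph{bottleneck} resources form the set $\cB=\{k:\rho_k=\rho\}$, and a subscript $\cB$ restricts to these rows. Define
\[
H(\sigma)=C-\frac{\rho r}{N(\sigma)},\qquad H^*=C-\frac{\rho r}{N^*},\qquad F(s)=\int_0^\infty e^{-sa}f_\cB(a)\,da .
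\]
We say that jobs \emph{can surge} if, for some type and some $k\in\cB$, the process $S_k$ has an upward jump at a positive age with positive probability. A Markovian model is \emph{spanning} if the bottleneck requirement vectors of its phases span $\R^\cB$, that is, if the bottleneck resources are linearly independent. This is automatic when $|\cB|=1$.

\paragraph{Notation.}
The letters $c$ and $K$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, depend on the job model, including $(\lambda_i)$, and on explicitly fixed parameters. They never depend on $C$, $r$, $\eps$, the number of servers, or time. Functions of age or time vanish at negative arguments, and $*$ denotes convolution.

\section{Main Result and Our Approach}\label{sec:result}

\subsection{Main Result}

\begin{definition}
The model is \emph{steerable} if $f_\cB(0)$ has full row rank and $F(s)$ has full row rank whenever $\re s\ge0$. It is \emph{obstructed} if there are $z$ with $\re z>0$ and a complex row vector $v$ such that $vF(z)=0$ and, for some type, $\int_0^\infty e^{-za}vS_\cB(a)\,da$ is not $\cG_0$-measurable.
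\end{definition}

\begin{theorem}[Optimal Headroom]\label{thm:main}
Fix a job model in which jobs can surge. There are positive constants $c_0,\eps_0,C_0$ such that the following hold uniformly over $C\ge C_0$, $e^{-c_0C}\le\eps\le\eps_0$ and $r\ge C^2$.
\begin{itemize}
\item[(a)] If the model is steerable, then $H^*=\Theta(\log(1/\eps))$.
\item[(b)] If the model is obstructed, then $H^*=\Theta(\sqrt C+\log(1/\eps))$.
\item[(c)] Let the model be Markovian and spanning. If $F$ fails to have full row rank at some point with $\re s>0$, then (b) applies. Otherwise $H^*=O(C^{1/2-\gamma}+\log(1/\eps))$ for some $\gamma>0$. If every phase is a type, then (a) applies.
\end{itemize}
\end{theorem}

The leading constant is determined by the jumps $\Delta S_k$ that a job makes after it arrives. Define
\[
\Psi_k(\theta)=\sum_i\lambda_i\,\E_i\sum_{a>0}\bigl(e^{\theta\Delta S_k(a)}-1\bigr).
\]
A job makes at most $\beta\E_iT$ jumps in expectation, and they sum to $-S(0)$. So $\Psi_k$ is smooth and convex, with $\Psi_k(0)=0$ and $\Psi_k'(0)<0$. If $S_k$ can jump upward, then $\Psi_k(\theta)\to\infty$ as $\theta\to\infty$. In that case $\Psi_k$ has a unique positive root, at which its derivative is positive.

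\begin{theorem}[Leading Constant]\label{thm:constant}
Consider a steerable model with one type and one resource, in which jobs can surge. Let $\theta^*$ be the positive root of $\Psi$. If $C\to\infty$, $r\ge C^2$, $\log(1/\eps)/\log C\to\infty$ and $\log(1/\eps)=o(C)$, then
\[
H^*=(1+o(1))\,\frac{\log(1/\eps)}{\theta^*}.
\]
\end{theorem}

The constant does not depend on when the jumps occur. For instance, take a two-phase Markovian job that starts and ends at size $1/2$ and makes on average $m$ bursts to size $1$. Its transform has one zero, which is real and hence negative, so the model is steerable. Here $\theta^*=2\log(1+1/m)$. The example also shows a limitation: the constant grows linearly in $m$, so the bound improves on the classical rule only when $C$ is large compared with $m^2\log(1/\eps)$.

\begin{proposition}[Checking the Conditions]\label{prop:examples}
\leavevmode
\begin{itemize}
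\item[(a)] A spanning Markovian model in which every phase is a type is steerable.
\item[(b)] If $\cB=\{k\}$ and $f_{ki}$ is nonincreasing for at least one type $i$, the model is steerable.
\item[(c)] A spanning Markovian model is obstructed if $F$ fails to have full row rank at some point with $\re s>0$. In particular, this holds if $|\cI|<|\cB|$.
\item[(d)] The four-stage job of Section~\ref{sec:simple} is steerable for $1<m<21$ and obstructed for $m>21$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:filters}. Part (b) covers jobs whose usage is stationary and independent of their lifetime.

\subsection{Our Approach}

\paragraph{Lower Bound.}
The lower bounds hold for every arrival rate. They are proved in Appendix~\ref{app:lower}.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $C$ be large enough, let $\eps\ge e^{-C}$ be small enough, let $r>0$, and let $\sigma$ be feasible.
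\begin{itemize}
\item[(a)] If jobs can surge, then $H(\sigma)\ge c\log(1/\eps)$.
\item[(b)] If the model is obstructed, then $H(\sigma)\ge c\sqrt C$.
\item[(c)] For a model as in Theorem~\ref{thm:constant}, $H(\sigma)\ge(1-o(1))\log(1/\eps)/\theta^*$ as $\eps\to0$ with $\log(1/\eps)=o(C)$, uniformly in $r$ and $\sigma$.
\end{itemize}
\end{theorem}

\paragraph{Pooling without Migration.}
The logarithmic upper bound rests on a load-balancing result. In a steerable model, dispatching alone keeps two servers within a constant of each other on average, however many jobs they hold.

\begin{theorem}[Pooling]\label{thm:pool}
Let the model be steerable, let $M$ be even, and let $r\ge M$. Dispatch all jobs to $M$ servers by the rule \textsc{Rank} of Section~\ref{sec:weights}, with a fixed gain $\delta$. There is $\theta_0>0$, independent of $r$ and $M$, such that for all $t\ge0$, $k\in\cB$ and $\ell,\ell'\le M$,
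\[
\E\cosh\bigl(\theta_0(L^\ell_k(t)-L^{\ell'}_k(t))\bigr)\le K .
\]
\end{theorem}

\paragraph{From Balanced Loads to a Feasible Policy.}
Our policy, \textsc{Offer-and-Gate}, takes a margin $h$ and one of three weight rules, and has an optional gate.

\begin{theorem}[Achievability]\label{thm:upper}
Consider \textsc{Offer-and-Gate} in one of the following cases.
\begin{center}
\begin{tabular}{cllll}
 & Job model & Weights & Gate & $y$\\ \hline
(a) & steerable & \textsc{Rank} & no & $1$\\
(b) & any & \textsc{Uniform} & yes & $\sqrt C$\\
(c) & Markovian, $F$ of full row rank on $\re s>0$ & \textsc{Cancel} & yes & $C^{1/2-\gamma}$\\
(d) & steerable & \textsc{Rank} & yes & $\log C$
\end{tabular}
\end{center}
In case (a), fix a small enough $\theta>0$. In the other cases, fix any $\theta>0$ with $\Psi_k(\theta)<0$ for all $k\in\cB$. There are $c_0,C_0>0$ such that, whenever $\rho r\ge C\ge C_0$ and $e^{-c_0C}\le\eps\le1/2$, the policy with margin $h=\theta^{-1}\log(K/\eps)$ and suitable remaining parameters is feasible, and
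\begin{equation}\label{eq:upper}
N(\sigma)\le\frac{\rho r}{C-h}+K\Bigl(\frac{ry}{C^2}+1\Bigr),\qquad H(\sigma)\le h+K\Bigl(y+\frac{C^2}{r}\Bigr).
\end{equation}
\end{theorem}

Thus the condition $r\ge C^2$ in Theorem~\ref{thm:main} serves only to absorb a constant number of extra servers.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:constant}]
Theorem~\ref{thm:main}(a) follows from Theorems~\ref{thm:lower}(a) and~\ref{thm:upper}(a). Part (b) follows from Theorems~\ref{thm:lower}(a,b) and~\ref{thm:upper}(b). Part (c) follows from Proposition~\ref{prop:examples}(a,c) and Theorem~\ref{thm:upper}(c). For Theorem~\ref{thm:constant}, every $\theta\in(0,\theta^*)$ is allowed in Theorem~\ref{thm:upper}(d), so $H^*\le\theta^{-1}\log(1/\eps)+O(\log C)$. Let $\theta\uparrow\theta^*$ and combine this with Theorem~\ref{thm:lower}(c).
\end{proof}

\section{Proposed Policy: \textsc{Offer-and-Gate}}\label{sec:policy}

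\subsection{Description of the Policy}
Let $\rho r\ge C$ and $0\le h\le C/2$, and put $b=C-h$. We use $M$ \emph{normal servers}, where $M$ is the smallest even integer that is at least $\rho r/b+1$. With $\rb=r/M$, we have
\begin{equation}\label{eq:sizing}
M\le\frac{\rho r}{b}+3\le\frac{5\rho r}{C},\qquad \frac C5\le\rho\rb\le b-\frac{C}{2M}.
\end{equation}
Each normal server has a predictable vector of \emph{weights} $x^\ell(t)\in\R^\cI$ satisfying
\begin{equation}\label{eq:weights}
\sum_{\ell=1}^Mx_i^\ell(t)=M,\qquad|x_i^\ell(t)-1|\le\eta .
\end{equation}
Here $\eta\le1/2$ is a small positive constant with $(1+\eta)\rho_k<\rho$ for all $k\notin\cB$.

\begin{itemize}
\item \textbf{Step 1 (Offer).} An arriving type $i$ job is offered to normal server $\ell$ with probability $x_i^\ell(t)/M$.
\item \textbf{Step 2 (Gate).} Without the gate, the server accepts the job. With the gate, it \emph{rejects} the job if $L^\ell_k(t-)>b$ for some $k\in\cB$. A rejected job goes to any of $M'$ \emph{backup servers} that holds fewer than $\lfloor C\rfloor$ jobs. If there is none, the job gets a server to itself.
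\end{itemize}
Only normal servers can incur contention. The \emph{offered load} $\Lh^\ell(t)$ is the total requirement of all jobs offered to server $\ell$, wherever they run. The weights use offered loads only, so Step 1 can be analyzed without reference to the gate. Rejected jobs thus play a role similar to that of the virtual jobs in \cite{HXW}, but need no simulation.

\subsection{Three Weight Rules}\label{sec:weights}

\paragraph{\textsc{Uniform}.} All weights equal $1$.

\paragraph{\textsc{Rank}.} This rule uses the following filter.

\begin{lemma}[Inverse Filter]\label{lem:inverse}
If the model is steerable, there is an $|\cI|\times|\cB|$ matrix $g$ of finite real measures on $[0,\infty)$, each an atom at $0$ plus an integrable density, such that $(f_\cB*g)(a)=e^{-a}I$ for $a\ge0$.
\end{lemma}

For each $k\in\cB$, sort the normal servers by $\Lh^\ell_k(t-)$, breaking ties by a uniformly random order drawn at time $0$. Let $u^\ell_k(t)=1$ on the lower half and $u^\ell_k(t)=-1$ on the upper half. Set
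\[
x^\ell=\mathbf 1+\delta\,g*u^\ell .
\]
Since $\sum_\ell u^\ell=0$ and $|u^\ell_k|=1$, condition \eqref{eq:weights} holds for a small enough constant \emph{gain} $\delta>0$. We consider only such gains.

\paragraph{\textsc{Cancel}.} This rule handles Markovian models for which an exact inverse may not exist.

\begin{lemma}[Approximate Inverse]\label{lem:approx}
Let the model be Markovian, with $F$ of full row rank on $\re s>0$. There is an integer $m_0\ge1$ such that for each $\alpha\in(0,1)$ there are a bounded real matrix kernel $g_\alpha$ and a scalar kernel $\kappa$ with $f_\cB*g_\alpha=\kappa I$ and
\[
\|g_\alpha\|_1\le K\alpha^{-m_0},\qquad\|\kappa\|_1\le K,\qquad\E_i\|S_k-\kappa*S_k\|_2^2\le K\alpha\quad\text{for all }i,k,
\]
where $K$ does not depend on $\alpha$.
\end{lemma}

Put $\gamma=1/(16m_0)$ and $\alpha=C^{-4\gamma}$. Let $\chi^\ell$ be the vector $(\Lh^\ell-\rb f*x^\ell)_\cB$ with each coordinate clipped to $[-C^{2/3},C^{2/3}]$, and let $\bar\chi$ be its average over $\ell$. Set
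\[
x^\ell=\mathbf 1-\rb^{-1}g_\alpha*(\chi^\ell-\bar\chi).
\]
This is a Volterra equation with bounded kernels and a Lipschitz nonlinearity, so past offered loads determine the weights uniquely. We have $|x^\ell_i-1|\le KC^{-1+1/4+2/3}$, so \eqref{eq:weights} holds for large $C$.

Both lemmas are proved in Appendix~\ref{app:filters}.

\subsection{Practical Considerations}\label{sec:practical}

\paragraph{Computation and information.}
The policy observes job types and server loads, and never needs the phase of a job. The filter depends only on the mean profile. Consider a spanning Markovian model in which every phase is a type. Let $A$ be the matrix whose columns are the bottleneck requirements of the phases, and let $A^+$ be a right inverse. Then
\begin{equation}\label{eq:markovF}
F(s)=A(sI-Q^\top)^{-1}\operatorname{diag}(\lambda),
\end{equation}
and one can take the filter with transform $\operatorname{diag}(\lambda)^{-1}(sI-Q^\top)A^+/(s+1)$. Explicitly,
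\[
g*u=\operatorname{diag}(\lambda)^{-1}\bigl(A^+u-(I+Q^\top)A^+\tilde u\bigr),\qquad\tilde u(t)=\int_0^te^{-(t-s)}u(s)\,ds.
\]
Each server then stores one moving average per bottleneck resource.

\paragraph{Service limits.}
In \cite{HXW} a server holds at most $K_{\max}$ jobs. Our lower bounds hold for every such limit. Theorem~\ref{thm:upper} holds whenever $K_{\max}\ge KC$ for a large enough $K$. To see this, give a separate server to any job that would exceed the limit, and make all later decisions as if it had been placed normally. This does not increase contention, and by \eqref{eq:n} below it adds at most $Kre^{-cC}$ servers.

\section{Proofs of Theorem~\ref{thm:pool} (Pooling) and Theorem~\ref{thm:upper} (Achievability)}\label{sec:proof}

\subsection{Preliminaries}
In this subsection we assume only \eqref{eq:weights} and $\rb\ge1$. A \emph{job function} is a real function $\varphi(a)$ of a job's age, type and entire history. Let $\varphi_j$ be its value for job $j$. Let $\bar\varphi(a)$ be the row vector with entries $\lambda_i\E_i\varphi(a)$, and let $\|\varphi\|^2=\sum_i\lambda_i\int\E_i\varphi(a)^2da$. Define
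\[
\Xi^\ell[\varphi](t)=\sum_{j\text{ offered to }\ell}\varphi_j(t-t_j)-\rb\,(\bar\varphi*x^\ell)(t).
\]

\begin{lemma}[Noise Bound]\label{lem:noise}
Let $|\varphi|$ be bounded by a constant. For $|\theta|\le1$ and $y\ge0$,
\[
\E e^{\theta\Xi^\ell[\varphi](t)}\le e^{K\rb\|\varphi\|^2\theta^2},\qquad
\Prob\bigl(|\Xi^\ell[\varphi](t)|\ge y\bigr)\le2\exp\Bigl(-c\min\Bigl\{\frac{y^2}{\rb\|\varphi\|^2},y\Bigr\}\Bigr).
\]
The same bounds hold for $\sum_\ell\Xi^\ell[\varphi](t)$ with $r$ in place of $\rb$.
\end{lemma}

\begin{proof}
Enlarge the filtration by revealing the entire history of each job when it arrives. The offers to server $\ell$ remain a marked point process, in which type $i$ has intensity $\rb\lambda_ix_i^\ell$ and each mark is a fresh sample of a job. For fixed $t$, the process
\[
s\mapsto\exp\Bigl(\theta\sum_{j\text{ offered to }\ell,\ t_j\le s}\varphi_j(t-t_j)-\sum_i\int_0^s\rb\lambda_ix_i^\ell(u)\,\E_i\bigl[e^{\theta\varphi(t-u)}-1\bigr]du\Bigr)
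\]
is therefore a nonnegative local martingale on $[0,t]$. The first bound follows from $x_i^\ell\le2$ and $0\le e^{\theta\varphi}-1-\theta\varphi\le K\theta^2\varphi^2$. The second is Chernoff's bound. The same argument applies to the stream of all arrivals.
\end{proof}

Let $n^\ell(t)$ count the jobs offered to $\ell$ that are still in service. Lemma~\ref{lem:noise} with $\varphi=\ind{a<T}$ gives $\E e^{\theta n^\ell}\le e^{K\theta\rb}$ for $0\le\theta\le1$. Hence, for a constant $K_1$,
\begin{equation}\label{eq:n}
\Prob(n^\ell(t)\ge K_1\rb)\le e^{-\rb},\qquad\E\,n^\ell(t)^4\le K\rb^4 .
\end{equation}
Define the job functions
\[
\mu_k(a)=\int J_k\,\nu_a(dJ),\qquad\psi^\theta_k(a)=\int(e^{\theta J_k}-1)\,\nu_a(dJ).
\]
They are bounded and vanish after the departure. The profile $f$ is absolutely continuous on $[0,\infty)$, with integrable derivative $f'_{ki}=\lambda_i\E_i\mu_k$. Also, $\sum_i\lambda_i\int\E_i\psi_k^\theta=\Psi_k(\theta)$.

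The \emph{drift} of a process is the density of its $(\cF_t)$-compensator. On bounded time intervals, the processes and drifts below are dominated by an exponential function of the number of arrivals, so Dynkin's formula applies. Put $\xi^\ell_k=\Xi^\ell[S_k]$ and $\zeta_k^\ell=\Xi^\ell[\mu_k]$. The drift of $\Lh^\ell$ is $\rb f(0)x^\ell+\rb f'*x^\ell+\zeta^\ell$, and the first two terms form the derivative of $\rb f*x^\ell$. Therefore
\begin{equation}\label{eq:decomp}
\Lh^\ell=\rb f*x^\ell+\xi^\ell,\qquad\xi^\ell(t)=\int_0^t\zeta^\ell(s)\,ds+\mathcal M^\ell(t).
\end{equation}
Here $\mathcal M^\ell$ is the compensated sum of the jumps of $\Lh^\ell$. These jumps have size at most $1$ in each coordinate and total rate at most $K(\rb+n^\ell)$.

\subsection{Steps and Lemmas Needed for the Proof of Theorem~\ref{thm:upper}}
Now let $M$ satisfy \eqref{eq:sizing}, so that $\rb=\Theta(C)$, and let $C$ be large. All bounds are uniform in $h\in[0,C/2]$. Put
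\[
R^\ell(t)=\max_{k\in\cB}\Lh^\ell_k(t)-b,
\]
and let $B^\ell(t)$ count the jobs rejected by server $\ell$ that are still in service. We bound the offered loads first, then the contention behind the gate, and then the number of rejected jobs. The three lemmas are proved in Appendix~\ref{app:rest}.

\begin{lemma}[Offered Loads]\label{lem:offered}
For all $t$ and $\ell$ the following hold. Under \textsc{Rank}, $\E e^{\theta_1R^\ell(t)}\le K$ for a constant $\theta_1>0$. Under \textsc{Cancel}, $\Prob(R^\ell(t)>C^{1/2-\gamma})\le KC^{-3}$.
\end{lemma}

\begin{lemma}[Contention]\label{lem:gate}
Fix $k\in\cB$ and $\theta>0$ with $\Psi_k(\theta)<0$. If the gate is used and $\eta$ is a small enough constant, then
\[
\limsup_{t\to\infty}\frac1t\int_0^t\E(L_k^\ell(s)-C)^+ds\le K(e^{-\theta h}+e^{-cC}).
\]
\end{lemma}

\begin{lemma}[Rejected Jobs]\label{lem:rejected}
In cases (b)--(d) of Theorem~\ref{thm:upper}, there is a constant $K_2$ such that $\Prob\bigl(\sum_\ell B^\ell(t)\ge K_2(My+C)\bigr)\le KC^{-2}$ for all $t$.
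\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper} Based on Lemmas~\ref{lem:offered}--\ref{lem:rejected}}
\begin{proof}
We first check feasibility. For $k\notin\cB$, \eqref{eq:decomp} gives $L_k^\ell\le(1+\eta)(\rho_k/\rho)C+\xi_k^\ell$. So $\E(L_k^\ell-C)^+\le Ke^{-cC}$ by Lemma~\ref{lem:noise}. For $k\in\cB$ in case (a), take $\theta\le\theta_1$ and apply Lemma~\ref{lem:offered} to $(L_k^\ell-C)^+\le\theta^{-1}e^{\theta(R^\ell-h)}$. In the other cases apply Lemma~\ref{lem:gate}.

In all cases the long-run cost of a normal server is at most $K(e^{-\theta h}+e^{-cC})$. For suitable constants in the statement, this is at most $\eps/10$, and $h\le C/2$. By \eqref{eq:sizing}, $\limsup O_t/t\le\eps\rho r/(2C)$. The total load on a bottleneck resource is at most $C$ times the number of active servers plus the total cost rate, and its mean tends to $\rho r$. Hence $\liminf A_t/t\ge\rho r/(2C)$, and the policy is feasible.

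Without the gate, $N(\sigma)\le M$. With the gate, take $M'=\lceil K_2(My+C)/\lfloor C\rfloor\rceil$. A job gets its own server only if it arrives when $\sum_\ell B^\ell\ge K_2(My+C)$. Its lifetime is independent of this event, so by Lemma~\ref{lem:rejected} the expected number of such jobs in service is at most $Kr/C^2$. Thus $N(\sigma)\le M+M'+Kr/C^2$, and \eqref{eq:sizing} gives the first bound in \eqref{eq:upper}. The second follows from $1/(p+q)\ge1/p-q/p^2$ with $p=\rho r/(C-h)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pool}}
\begin{proof}
There is no gate, so $L^\ell=\Lh^\ell$. Fix $k\in\cB$ and drop it from the notation. By \eqref{eq:decomp} and Lemma~\ref{lem:inverse},
\[
L^\ell=\rb\,(f*\mathbf 1)_k+\rb\delta\,\tilde u^\ell+\xi^\ell,\qquad\text{where}\quad\frac{d}{dt}\tilde u^\ell=u^\ell-\tilde u^\ell .
\]
The first term is the same for all servers. Put $w^\ell=\xi^\ell+\zeta^\ell$. The difference $\Delta=\Delta^{\ell\ell'}=L^\ell-L^{\ell'}$ has drift
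\[
\rb\delta(u^\ell-u^{\ell'})-\Delta+w^\ell-w^{\ell'} .
\]
Let $0<\theta\le1/4$. Since $\Delta\sinh(\theta\Delta)\ge0$, Taylor's formula bounds the drift of $\cosh(\theta\Delta)$ by
\begin{equation}\label{eq:cosh}
\theta\rb\delta(u^\ell-u^{\ell'})\sinh(\theta\Delta)+\Bigl(\theta|w^\ell|+\theta|w^{\ell'}|+K\theta^2(\rb+n^\ell+n^{\ell'})\Bigr)\cosh(\theta\Delta).
\end{equation}
We sum this bound over all ordered pairs, for the potential $\Phi=\sum_{\ell,\ell'}\cosh(\theta\Delta^{\ell\ell'})$.

\emph{The steering term.} Let $\Phi_\times$ be the part of $\Phi$ with $\ell$ in the upper half and $\ell'$ in the lower half. If $\ell,\ell''$ are in the upper half and $\ell'$ is in the lower half, then
\[
\cosh(\theta\Delta^{\ell\ell''})\le\cosh(\theta\Delta^{\ell\ell'})+\cosh(\theta\Delta^{\ell''\ell'}).
\]
Averaging over $\ell'$ and summing over $\ell,\ell''$ shows that pairs within the upper half contribute at most $2\Phi_\times$. The same holds for the lower half, so $\Phi\le6\Phi_\times$. As $\sinh q\ge\cosh q-1$ for $q\ge0$, the first terms of \eqref{eq:cosh} sum to at most
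\[
-4\theta\rb\delta\bigl(\Phi_\times-M^2/4\bigr)\le-\tfrac23\theta\rb\delta\,\Phi+\theta\rb\delta M^2 .
\]

\emph{The noise term.} Call server $\ell$ \emph{good} at time $t$ if $|w^\ell|\le\rb\delta/12$ and $n^\ell\le K_1\rb$. By Lemma~\ref{lem:noise} and \eqref{eq:n}, this fails with probability at most $Ke^{-c\rb}$, with constants independent of $\theta$. If both servers are good and $\theta$ is small enough, the second term of \eqref{eq:cosh} is at most $\frac13\theta\rb\delta\cosh(\theta\Delta)$.

In any case, that term is at most $K(\rb+n^\ell+n^{\ell'})e^{\theta(n^\ell+n^{\ell'})}$, because $|w^\ell|\le K(\rb+n^\ell)$. By H\"older's inequality, its expectation on the event that one of the two servers is not good is at most $K\rb\,e^{K\theta\rb-c\rb/4}$. This is at most $K$ for small enough $\theta$.

Fix such a value $\theta=\theta_0$. We have shown that
\[
\frac{d}{dt}\E\Phi\le-\tfrac13\theta_0\rb\delta\,\E\Phi+(\theta_0\rb\delta+K)M^2 .
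\]
Since $\Phi(0)=M^2$ and $\rb\ge1$, we get $\E\Phi(t)\le KM^2$ for all $t$. The servers are exchangeable, so the theorem follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have determined the order of the optimal headroom on large servers for steerable and for obstructed models in which jobs can surge. In a steerable model, new arrivals can absorb the fluctuations of the jobs in service, and the headroom does not grow with the capacity. In an obstructed model, a term of order $\sqrt C$ remains under every policy.

Several questions are left open. We have not identified the constant in front of $\sqrt C$, or the logarithmic constant for several job types. For models that are neither steerable nor obstructed, such as the four-stage job with $m=21$, our bounds need not match. Finally, independence between jobs is essential to our proofs, and fluctuations driven by a common demand call for a different analysis.

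\appendix

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}\label{app:lower}

\subsection{Preliminaries}
Placement does not affect the evolution of a job, so two facts hold under every policy.
\begin{itemize}
\item[(F1)] Given $\cF_t$, the futures of the jobs that have arrived are independent, and each has its conditional law given that job's own history.
\item[(F2)] Given its type, the entire history of a job is independent of its server and of the arrival times, and of the servers and entire histories of all earlier jobs.
\end{itemize}

Fix a feasible policy and write $N=N(\sigma)$ and $H=H(\sigma)$. Choose horizons $\tau_n\to\infty$ with $A_{\tau_n}/\tau_n\to N$. For a quantity $Z^\ell(t)$ attached to each server, define
\[
\av{Z}=\limsup_{n\to\infty}\frac1{N\tau_n}\int_0^{\tau_n}\sum_{\ell\ge1}\E Z^\ell(t)\,dt .
\]
This average is subadditive. It is invariant under time shifts when $\sum_\ell\E|Z^\ell(t)|$ is bounded in $t$, as it is below. We omit $\ell$, write $\sum_j$ for the sum over jobs placed on the server, and write $\act$ for the indicator that the server is active at time $t$.

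We have $\av{\act}=1$. For a job function with $|\varphi|\le K\ind{a<T}$, Campbell's formula gives
\begin{equation}\label{eq:campbell}
\Bigl\langle\sum_j\varphi_j(t-t_j)\Bigr\rangle=\frac{C-H}{\rho}\sum_i\lambda_i\int_0^\infty\E_i\varphi(a)\,da .
\end{equation}
Both averages are true limits. For $k\in\cB$, use $(C-L_k)^+\act=C\act-L_k+(L_k-C)^+$ and feasibility to obtain $\av{(C-L_k)^+\act}\le H+\eps$. In particular, $H_1:=H+1\ge1/2$, and
\begin{equation}\label{eq:slack}
\av{(C-L_k)^+\act}\le H_1,\qquad\av{(L_k-C)^+}\le\eps\le H_1 .
\end{equation}
We may assume that $H_1/C$ is below any fixed positive constant, since otherwise all three claims hold for large $C$.

\begin{lemma}[Small Headroom Makes Loads Nearly Constant]\label{lem:stiff}
For $k\in\cB$ and $u\in\R$,
\[
\av{|L_k(t+u)-L_k(t)|}\le K(1+|u|)H_1 .
\]
\end{lemma}

\begin{proof}
Drop $k$. By shift invariance we may take $u>0$. Since $\av{L(t+u)-L(t)}=0$, it suffices to bound $\av{(L(t)-L(t+u))^+}$. Write $U=(C-L)^+\act$. Then
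\[
(L(t)-L(t+u))^+\le(L(t)-C)^++U(t+u)+U(t)+C\,\ind{L(t)>C/2,\ L(t+u)=0}.
\]
The first three terms are covered by \eqref{eq:slack}.

For the last term, consider $(1-2L/C)^+$. Arrivals do not increase it. Any other jump increases it by at most $2/C$, and can do so only if $0<L\le C/2+1$ just before the jump. In that range the server holds at most $C/\smin$ jobs, so the drift is at most $K\ind{0<L\le3C/4}\le4KU/C$. Apply Dynkin's formula on $[t,t+u]$, on the event $\{L(t)>C/2\}$. This gives
\[
C\,\Prob\bigl(L(t)>C/2,\ L(t+u)=0\bigr)\le K\int_0^u\E U(t+s)\,ds .
\]
Averaging completes the proof.
\end{proof}

\begin{lemma}[Typical Servers]\label{lem:typical}
Let $|\varphi|\le K'\ind{a<T}$ and $\sum_i\lambda_i\int\E_i\varphi\ge c'>0$. Put $Z=\sum_j\varphi_j(t-t_j)$ and fix $k\in\cB$. There are $c_3,K_3>0$, depending only on $c'$, $K'$ and the model, such that for large $C$,
\[
\av{\ind{Z\ge c_3C,\ |L_k-C|\le K_3H_1}}\ge c_3 .
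\]
\end{lemma}

\begin{proof}
We have $|Z|\le K''L_k$ with $K''=K'/\smin$. By \eqref{eq:campbell} and $H\le C/2$, we have $\av Z\ge4c''C$ with $c''=c'/(8\rho)$. Also,
\[
Z\le c''C\act+K''C\,\ind{Z\ge c''C}+K''(L_k-C)^+ .
\]
Hence $\av{\ind{Z\ge c''C}}\ge2c''/K''$ for large $C$. By \eqref{eq:slack} and Markov's inequality, $\av{\act\ind{|L_k-C|>K_3H_1}}\le2/K_3$. Take $K_3=2K''/c''$ and $c_3=\min\{c'',c''/K''\}$.
\end{proof}

\subsection{Proof of Part (a)}
Choose $k\in\cB$ such that $S_k$ can jump upward, and drop $k$. For $\tau>0$, let $D$ be the change over $[t,t+\tau]$ in the total requirement of the jobs that are on the server at time $t$. New jobs only add load, so $L(t+\tau)\ge L(t)+D$. By (F1),
\[
\Lambda(\theta):=\log\E[e^{\theta D}\mid\cF_t]=\tau\sum_j\varphi^{\theta,\tau}_j(t-t_j),\qquad
\varphi^{\theta,\tau}(a)=\frac1\tau\log\E\bigl[e^{\theta(S(a+\tau)-S(a))}\bigm|\cG_a\bigr].
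\]
A job jumps within time $\tau$ with conditional probability at most $\beta\tau$. So Dynkin's formula gives
\[
\E\bigl[e^{\theta(S(a+\tau)-S(a))}\bigm|\cG_a\bigr]=1+\E\Bigl[\int_a^{a+\tau}\psi^\theta(u)\,du\Bigm|\cG_a\Bigr]+O(\tau^2)\ind{a<T}.
\]
For fixed $\theta$ and small $\tau$, it follows that
\begin{equation}\label{eq:phitau}
|\varphi^{\theta,\tau}(a)|\le K\ind{a<T},\qquad\E_i\varphi^{\theta,\tau}\to\E_i\psi^\theta\ \text{ in }L^1\text{ as }\tau\to0 .
\end{equation}

Fix $\theta>0$ with $\Psi(\theta)>0$. By \eqref{eq:phitau}, Lemma~\ref{lem:typical} applies to $\varphi^{\theta,\tau}$ for all small $\tau$, with constants independent of $\tau$. The event in that lemma is $\cF_t$-measurable. On it the server holds at most $2C/\smin$ jobs, so
\[
\Lambda(\theta)\ge c_3\tau C,\qquad\Lambda(2\theta)\le K\tau C,\qquad L(t)\ge C-K_3H_1 .
\]
Take $\tau=K_4H_1/C$, with $K_4$ so large that $c_3K_4H_1-\log2\ge\theta(K_3H_1+1)$ for all $H_1\ge1/2$. This $\tau$ is small because $H_1/C$ is small. On the same event, the Paley--Zygmund inequality gives
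\[
\Prob(L(t+\tau)\ge C+1\mid\cF_t)\ge\Prob\bigl(e^{\theta D}\ge\tfrac12e^{\Lambda(\theta)}\bigm|\cF_t\bigr)\ge\tfrac14e^{2\Lambda(\theta)-\Lambda(2\theta)}\ge\tfrac14e^{-KH_1}.
\]
Averaging and using \eqref{eq:slack}, we get $\eps\ge\frac14c_3e^{-KH_1}$. This proves (a) for small $\eps$.\qed

\subsection{Proof of Part (b)}
Let $z$ and $v$ witness the obstruction. For one job, put
\[
Y(a)=\int_0^\infty e^{-zu}vS_\cB(a+u)\,du,\qquad\varphi(a)=\Var(Y(a)\mid\cG_a),
\]
where the variance of a complex variable is its mean squared distance from its mean. Both functions are bounded and vanish for $a\ge T$. Since $vF(z)=0$, we have $\E_iY(0)=0$ for every type.

The variable $Y(0)-e^{-za}Y(a)$ is $\cG_a$-measurable. Hence
\[
\E_i\varphi(a)=e^{2a\re z}\,\E_i\Var(Y(0)\mid\cG_a)\longrightarrow\E_i\Var(Y(0)\mid\cG_0)\quad\text{as }a\downarrow0,
\]
by right-continuity of the filtration. The limit is positive for some type, so Lemma~\ref{lem:typical} applies to $\varphi$.

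For a server, write
\[
X:=\int_0^\infty e^{-zu}vL_\cB(t+u)\,du=W+\sum_{j:\,t_j>t}e^{-z(t_j-t)}Y_j(0),\qquad W=\sum_{j:\,t_j\le t}Y_j(t-t_j).
\]
The sum over later jobs converges absolutely in $L^1$. By (F2), it has mean zero given $\cF_t$ and the entire histories of the jobs that arrived by time $t$. Jensen's inequality and the triangle inequality give
\[
\E\bigl[|X-vL_\cB(t)/z|\bigm|\cF_t\bigr]\ge\E\bigl[|W-vL_\cB(t)/z|\bigm|\cF_t\bigr]\ge\tfrac12\E\bigl[|W-\E[W\mid\cF_t]|\bigm|\cF_t\bigr].
\]
By (F1), given $\cF_t$, the variable $W$ is a sum of independent bounded terms with total variance $Z=\sum_j\varphi_j(t-t_j)$. If $Z\ge1$, its fourth central moment is at most $KZ^2$. H\"older's inequality then shows that its first absolute central moment is at least $c\sqrt Z$. Lemmas~\ref{lem:typical} and~\ref{lem:stiff} now give
\[
c\sqrt C\le\av{|X-vL_\cB(t)/z|}\le K\int_0^\infty e^{-u\re z}\sum_{k\in\cB}\av{|L_k(t+u)-L_k(t)|}du\le KH_1 .
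\]
The middle step uses the reverse Fatou lemma, which applies because the finite-horizon averages are bounded uniformly in $u$. This proves (b).\qed

\subsection{Proof of Part (c)}
Consider a sequence of instances and policies with $\eps\to0$ and $\log(1/\eps)=o(C)$. We may assume $H_1=O(\log(1/\eps))$, so $H_1=o(C)$. Part (a) gives $H_1\to\infty$. We keep the notation $D$ and $\Lambda$ from part (a).

\emph{Step 1: most servers have nearly the same $\Lambda$.} We claim that for fixed $\theta$ and any sequence $\tau\to0$,
\begin{equation}\label{eq:rigid}
\Bigl\langle\Bigl|\frac{\Lambda(\theta)}{\tau C}-\frac{\Psi(\theta)}{\rho}\Bigr|\act\Bigr\rangle\to0 .
\end{equation}
We use two estimates. First, $\langle\sum_j|p(t-t_j)|\rangle\le KC\|p\|_1$ for deterministic $p\in L^1(\R)$, by Campbell's formula. Second, let $|\varphi|\le K\ind{a<T}$ and fix $u$. By (F2), the terms of $\sum_j(\varphi_j-\E\varphi)(t+u-t_j)$ are orthogonal, so the square of this sum has average at most $KC$. By Cauchy--Schwarz, its absolute value times $\act$ has average at most $K\sqrt C$.

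Wiener's Tauberian theorem \cite[Chapter 9]{Rud} states that the translates of a function in $L^1(\R)$ span a dense subspace if its Fourier transform has no real zero. By steerability, this applies to $\E S(\cdot)$. So for each $\alpha>0$ there are finitely many real $c_m,u_m$ with
\[
\Bigl\|\E\psi^\theta-\sum_mc_m\E S(\cdot+u_m)\Bigr\|_1\le\alpha .
\]
Integrating gives $|\sum_mc_m-\Psi(\theta)/\rho|\le K\alpha$. Now consider the chain
\[
\frac{\Lambda(\theta)}\tau\approx\sum_j\E\psi^\theta(t-t_j)\approx\sum_mc_m\sum_j\E S(t+u_m-t_j)\approx\sum_mc_mL(t+u_m)\approx C\sum_mc_m,
\]
where $\E\psi^\theta(\cdot)$ and $\E S(\cdot)$ are deterministic functions of age. Measure each error by $\av{|\cdot|\act}$. The first is $o(C)$, by the two estimates and \eqref{eq:phitau}. The second is at most $K\alpha C$, with $K$ independent of $\alpha$. For fixed $\alpha$, the third is $O(\sqrt C)$, and the fourth is $O(H_1)$ by Lemma~\ref{lem:stiff} and \eqref{eq:slack}. Since $\alpha$ is arbitrary, \eqref{eq:rigid} follows.

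\emph{Step 2: change of measure.} Fix $\alpha\in(0,1)$, put $y=(1+\alpha)H_1+1$, and define $\tau$ by $\tau C\,\Psi'(\theta^*)/\rho=(1+\alpha)y$. Then $\tau\to0$. Fix $\delta>0$ small in terms of $\alpha$.

By \eqref{eq:slack} and Markov's inequality, the event that a server is active and $L(t)\ge C-(1+\alpha)H_1$ has average at least $\alpha/(1+\alpha)$. By \eqref{eq:rigid}, after removing a part of average $o(1)$ from this event, we also have
\[
\Lambda(\theta^*)=o(y),\qquad\Lambda(\theta^*\pm\delta)=y\bigl(\pm(1+\alpha)\delta+O(\delta^2)+o(1)\bigr).
\]
Tilt the conditional law of $D$ by $e^{\theta^*D-\Lambda(\theta^*)}$. By Chernoff's bound, each of the events $\{D<y\}$ and $\{D>(1+2\alpha)y\}$ has tilted probability at most $\exp\{y(-\alpha\delta+O(\delta^2)+o(1))\}$, which tends to zero. Undoing the tilt gives
\[
\Prob(L(t+\tau)\ge C+1\mid\cF_t)\ge\Prob(D\ge y\mid\cF_t)\ge\tfrac12e^{-\theta^*(1+2\alpha)y-o(y)}.
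\]
Averaging and using \eqref{eq:slack}, we get $\log(1/\eps)\le(\theta^*(1+2\alpha)(1+\alpha)+o(1))H_1$. Let $\alpha\downarrow0$.\qed

\section{The Remaining Proofs for Theorem~\ref{thm:upper} (Achievability)}\label{app:rest}

\subsection{Proof of Lemma~\ref{lem:offered}}
It suffices to treat each $k\in\cB$ separately, and we drop $k$. Let $\bar L$ and $\bar\xi$ be the averages of $\Lh^\ell$ and $\xi^\ell$ over the normal servers. By \eqref{eq:sizing}, $\rb(f*\mathbf 1)_k\le b-C/(2M)$ and $r\le MC/\rho$.

\emph{The rule \textsc{Rank}.} By \eqref{eq:weights} and \eqref{eq:decomp}, $\bar L-b\le\bar\xi-C/(2M)$. For small $\theta$, Lemma~\ref{lem:noise} gives
\[
\E e^{\theta(\bar L-b)}\le\exp\bigl(K\theta^2C/M-\theta C/(2M)\bigr)\le1 .
\]
The offered loads are the loads of the system in Theorem~\ref{thm:pool}. By that theorem and Jensen's inequality, $\E e^{\theta(\Lh^\ell-\bar L)}\le K$ for $\theta\le\theta_0$. Cauchy--Schwarz gives the claim with $\theta_1=\theta/2$.

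\emph{The rule \textsc{Cancel}.} Put $y=C^{1/2-\gamma}$. Here $\chi^\ell$ is $\xi^\ell$ clipped, so \eqref{eq:decomp} and Lemma~\ref{lem:approx} give
\[
\Lh^\ell-b\le(\xi^\ell-\kappa*\xi^\ell)+\Bigl(\kappa*\bar\xi-\frac C{2M}\Bigr)+\kappa*\bigl((\xi^\ell-\chi^\ell)-(\bar\xi-\bar\chi)\bigr).
\]
We bound the three terms by Lemma~\ref{lem:noise}.

The first term equals $\Xi^\ell[S-\kappa*S]$. This job function is bounded and has squared norm at most $KC^{-4\gamma}$. So the term exceeds $y/3$ with probability at most $2\exp(-cC^{2\gamma})$.

Next, $M\kappa*\bar\xi=\sum_\ell\Xi^\ell[\kappa*S]$, where $\kappa*S$ is bounded and has bounded norm. Since $(My+C)^2\ge4MyC$, the second term exceeds $y/3$ with probability at most $2e^{-cy}$.

The third term has expected absolute value at most $K\sup_{\ell,t}\E(|\xi^\ell(t)|-C^{2/3})^+\le KC\exp(-cC^{1/3})$. Markov's inequality finishes the proof.\qed

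\subsection{A Bound on Rejected Jobs}
Drop $\ell$. Since $L_k\le\Lh_k-\smin B$, a job is rejected at time $s$ only if $\smin B(s-)<R(s-)$. Take any set of rejected jobs that are all in service at time $t$ and that all arrived when $R\le y$, where $y\ge0$. The last of them to arrive found the others in service. Hence
\begin{equation}\label{eq:count}
\text{such a set contains at most }1+y/\smin\text{ jobs.}
\end{equation}
Offers arrive at rate at most $KC$, and mean lifetimes are finite. So the expected number of offered jobs in service that arrived when $R>y$ is at most $KC\sup_s\Prob(R(s)>y)$. Therefore
\begin{equation}\label{eq:B}
B(t)\le1+y/\smin+B',\qquad\E B'\le KC\sup_s\Prob(R(s)>y),
\end{equation}
for a nonnegative integer-valued variable $B'$.

\subsection{Proof of Lemma~\ref{lem:gate}}
Drop $k$ and $\ell$. Let $Z(t)$ be the sum of $\psi_j^\theta(t-t_j)$ over the jobs accepted by the server. Comparing accepted with offered jobs gives
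\[
Z(t)\le\rb\sum_i\lambda_i\int_0^t\E_i\psi^\theta+K\eta C+\Xi[\psi^\theta](t)+KB(t),
\]
where $K$ does not depend on $\eta$. By \eqref{eq:sizing} and \eqref{eq:decomp}, $R\le\eta C+\max_{k'}|\xi_{k'}|$. So \eqref{eq:B} with $y=2\eta C$ and Lemma~\ref{lem:noise} show that $B\le1+2\eta C/\smin$ and $|\Xi[\psi^\theta]|\le\eta C$, except with probability exponentially small in $C$.

The first term in the bound on $Z(t)$ tends to $\rb\Psi(\theta)\le-cC$ as $t\to\infty$. Fix $\eta$ small enough. Then there are constants $t_0,c_1,c_2>0$ such that
\[
\Prob(Z(t)>-c_1C)\le Ke^{-c_2C}\qquad\text{for }t\ge t_0 .
\]

Let $V=e^{\theta(L-b)}$. Jobs are accepted only when $V\le1$, so the drift of $V$ is at most $VZ+KC$. Put $V_0=e^{c_2C/4}$ and $U=VV_0/(V+V_0)$. The function $V_0\log(1+V/V_0)$ is concave and increasing in $V$, with slope at most $1$. Its drift is therefore at most $UZ+KC$. Since $U\le V_0$ and $|Z|\le Kn$, Cauchy--Schwarz and \eqref{eq:n} give
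\[
\E[UZ]\le-c_1C\,\E U+V_0\,\E\bigl[K(C+n)\ind{Z>-c_1C}\bigr]\le-c_1C\,\E U+K\qquad(t\ge t_0).
\]
The function is nonnegative, so Dynkin's formula shows that the long-run average of $\E U$ is at most $K$.

On $\{V\le V_0\}$ we have $(L-C)^+\le\theta^{-1}e^{-\theta h}V\le2\theta^{-1}e^{-\theta h}U$. The event $\{V>V_0\}$ implies $U>V_0/2$, so its long-run probability is at most $K/V_0$. Since $L\le n$, Cauchy--Schwarz bounds its contribution by $KCV_0^{-1/2}\le Ke^{-cC}$.\qed

\subsection{Proof of Lemma~\ref{lem:rejected}}
\emph{Cases (c) and (d).} Lemma~\ref{lem:offered} gives $\sup_s\Prob(R^\ell(s)>K'y)\le KC^{-3}$ for some constant $K'$. By \eqref{eq:B}, $\sum_\ell B^\ell\le KMy+B''$, where $B''\ge0$ and $\E B''\le KMC^{-2}$. Apply Markov's inequality to the event $\{B''\ge M\}$.

\emph{Case (b).} Each server now resembles a critically loaded Erlang loss system, in which a fraction of order $C^{-1/2}$ of the jobs is lost \cite{Jag74}. We prove the corresponding bound directly.

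The offered streams are independent Poisson processes, so the variables $B^\ell(t)$ are independent. Also, $R^\ell\le\max_k|\xi^\ell_k|$. Let $\mathcal W$ be a time window of length at most $\tau=1/(2\beta)$. By \eqref{eq:decomp}, Lemma~\ref{lem:noise} and Doob's inequality,
\[
\E\sup_{s\in\mathcal W}|\xi_k^\ell(s)|\le K\sqrt C .
\]
By \eqref{eq:count}, applied along each sample path, the expected number of jobs rejected by server $\ell$ during $\mathcal W$ and still in service at its end is at most $K\sqrt C$. A job lives longer than $\tau$ with probability at least $1/2$, independently of its rejection. So the expected number of rejections during $\mathcal W$ is at most $K\sqrt C$. Summing over consecutive windows that go back from time $t$ gives
\[
\E B^\ell(t)\le K\sqrt C\sum_{m\ge0}\max_i\Prob_i(T>m\tau)\le K\sqrt C .
\]

By \eqref{eq:B} with $y=C^{2/3}$, we have $\E(B^\ell-K'C^{2/3})^+\le KC\exp(-cC^{1/3})$ for some $K'$. By Markov's inequality, these excesses sum to less than $M$, except with probability at most $KC^{-2}$. By Hoeffding's inequality, $\sum_\ell\min\{B^\ell,K'C^{2/3}\}$ exceeds its mean by $M\sqrt C+C$ with probability at most
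\[
\exp\Bigl(-c\,\frac{(M\sqrt C+C)^2}{MC^{4/3}}\Bigr)\le\exp(-cC^{1/6}).
\]
Together these bounds prove the lemma.\qed

\section{Constructing the Filters and Checking the Conditions}\label{app:filters}

\subsection{Proof of Lemma~\ref{lem:inverse}}
Let $\mathcal A$ be the Banach algebra of functions $q_0+\int_0^\infty e^{-sa}q(a)\,da$ on $\re s\ge0$, with $q_0\in\mathbb C$ and $q\in L^1$. Its maximal ideals are the kernels of the evaluations at the points of the closed right half-plane and at $\infty$, where the value is $q_0$ \cite{GRS}. Hence finitely many elements with no common zero at these points generate $\mathcal A$ as an ideal.

The entries of
\[
P(s)=(s+1)F(s)=f_\cB(0)+\int_0^\infty e^{-sa}(f_\cB+f'_\cB)(a)\,da
\]
lie in $\mathcal A$. For each set $\mathcal J$ of $|\cB|$ columns, let $E_{\mathcal J}$ be the matrix that selects these columns, and let $P_{\mathcal J}=PE_{\mathcal J}$. By steerability, the minors $\det P_{\mathcal J}$ have no common zero. So $\sum_{\mathcal J}c_{\mathcal J}\det P_{\mathcal J}=1$ for some $c_{\mathcal J}\in\mathcal A$. The matrix
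\[
G=\sum_{\mathcal J}c_{\mathcal J}E_{\mathcal J}\operatorname{adj}(P_{\mathcal J})
\]
has entries in $\mathcal A$ and satisfies $PG=I$. Thus $FG=I/(s+1)$. Since $f$ is real, we may take $g$ to be the real part of the measure with transform $G$.\qed

\subsection{Proof of Lemma~\ref{lem:approx}}
The eigenvalues of $Q$ have negative real parts, and $P(s)=\det(sI-Q)F(s)$ is a real polynomial matrix. Let $q$ be the monic greatest common divisor of its $|\cB|\times|\cB|$ minors. By assumption, every root $z$ of $q$ has $\re z\le0$. B\'ezout's identity and the adjugate construction above give a real polynomial matrix $W$ with $FW=qI$.

Fix $m>\deg W$, and let $g_\alpha$ have the strictly proper, stable transform
\[
\frac{W(s)}{q(s+\alpha)(1+\alpha s)^m}.
\]
The factors $1/(1+\alpha s)$, $s/(1+\alpha s)$ and $1/(s+\alpha-z)$ are transforms of measures of total variation at most $1$, $2/\alpha$ and $1/\alpha$, respectively. So $\|g_\alpha\|_1\le K\alpha^{-m_0}$ with $m_0=m+\deg q$. Moreover $f_\cB*g_\alpha=\kappa I$, where $\kappa$ has transform
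\[
(1+\alpha s)^{-m}\prod_z\Bigl(1-\frac{\alpha}{s+\alpha-z}\Bigr),
\]
with roots counted by multiplicity. Each factor corresponds to a measure of total variation at most $2$, so $\|\kappa\|_1\le K$.

By telescoping the product, it suffices to bound $\E_i\|S_k-\kappa_1*S_k\|_2^2$ for each single factor $\kappa_1$. For a root $z$, Young's inequality gives
\[
\|\alpha e^{-(\alpha-z)\cdot}*S_k\|_2^2\le\alpha\|S_k\|_1^2\le\alpha T^2,
\]
and $\E_iT^2<\infty$ in a Markovian model. For the factor $1/(1+\alpha s)$, let $\mathrm{TV}$ be the total variation of $S_k$ on $\R$. Then $\|S_k-S_k(\cdot-u)\|_2^2\le u\,\mathrm{TV}$. Averaging over an exponential $u$ of mean $\alpha$ gives the bound $\alpha\,\mathrm{TV}$, and $\E_i\mathrm{TV}\le1+\beta\E_iT$.\qed

\subsection{Proof of Proposition~\ref{prop:examples}}
(a) The matrix $A$ in \eqref{eq:markovF} has full row rank, and the other two factors are invertible for $\re s\ge0$. Also, $f_\cB(0)=A\operatorname{diag}(\lambda)$.

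(b) We have $f_{ki}(0)>0$ and $F_i(0)>0$. Since $f_{ki}$ tends to zero at infinity,
\[
sF_i(s)=\int_0^\infty(1-e^{-sa})(-f'_{ki}(a))\,da .
\]
For $s\ne0$ with $\re s\ge0$, we have $\re(1-e^{-sa})>0$ for almost every $a$. So the integral has positive real part.

(c) Let $vF(z)=0$ with $v\ne0$ and $\re z>0$, and put $Y=\int_0^\infty e^{-za}vS_\cB(a)\,da$. Given the type, $\cG_0$ is trivial. If the model were not obstructed, we would have $Y=\E_iY=0$ almost surely for every type. Let $p_a$ be the phase at age $a$, and let $\phi(p)$ be the mean of $Y$ for a job started in phase $p$, with $\phi=0$ after departure. Then, almost surely and for all $a$,
\[
0=\E[Y\mid\cG_a]=\int_0^ae^{-zu}vS_\cB(u)\,du+e^{-za}\phi(p_a).
\]
So the piecewise constant process $\phi(p_a)$ is continuous. It ends at $0$, hence it is identically $0$, and $vS_\cB\equiv0$. Thus $v$ annihilates the requirement vector of every phase, which contradicts the spanning assumption.

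(d) The transform is a positive multiple of
\[
\frac1{1+s}+\frac1{(1+s)^2}+\frac1{(1+s)^3}+\frac m{(1+s)^4}=\frac{s^3+4s^2+6s+3+m}{(1+s)^4}.
\]
By the Routh--Hurwitz criterion, all roots of the numerator have negative real parts if $3+m<24$, and two have positive real parts if $3+m>24$. In the second case, apply (c).\qed

\end{document}
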